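# The price of an additional hub: Tight lower bounds for exact optimization of the cargo tunnel scheduling problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Cargo tunnels supply small inner-city hubs from an outlying depot. The cargo tunnel scheduling problem of Sikora, Boysen, and Briskorn assigns shipments to shuttle departures, subject to due dates and capacities, so as to minimize the total shuttle occupation time. This paper determines how fast exact methods for this problem can be in terms of the number $|H|$ of hubs. Fix a bound $K$ on the hub capacities, a bound $\bar c\le K$ on the shipment sizes, a shuttle capacity greater than $\bar c$, and an unloading time. We identify a number $b(K,\bar c)$ such that the problem is solvable in time $b(K,\bar c)^{|H|}$ times a polynomial, and we prove that no smaller base is possible unless the Strong Exponential Time Hypothesis fails. The base is $K+1$ for unit-size shipments and $\exp(\pi\sqrt{2K/3}+O(\log K))$ if all sizes up to $K$ are admitted. If hub capacities are part of the input, the problem is W[1]-hard in $|H|$, even for unit sizes and any fixed shuttle capacity of at least two. Finally, for unit sizes, the worst-case ratio between the optimum and the root bound of the existing Dantzig-Wolfe decomposition equals the shuttle capacity, already with two hubs.

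**Keywords:** Cargo tunnel; Scheduling; Exact algorithms; Lower bounds.

## 1 Introduction

Moving urban freight underground relieves the roads, but it makes deliveries depend on two scarce resources: departure slots in the tunnel and storage space in the city. A shipment that is sent early helps to fill a shuttle, and it then occupies its hub until it is picked up. Sikora et al. [13] capture this conflict in the cargo tunnel scheduling problem (CTSP), which includes differently-sized shipments and unloading times.

They prove that CTSP is strongly $\mathcal{NP}$-hard and develop two mixed integer programs and a Dantzig-Wolfe decomposition. With four hubs and 60 shipments, their best method proves optimality for 14% of the instances within an hour, and they name more efficient exact methods as a task for future research.

$\mathcal{NP}$-hardness says little about how much more efficient such methods can be. A tunnel has few hubs compared with its number of shipments, so a running time that is exponential only in $|H|$ could be acceptable. The question is then by which factor each additional hub must multiply the effort. We determine this factor under the Strong Exponential Time Hypothesis (SETH). Our contributions are as follows:

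- For hub capacities at most $K$ and sizes at most $\bar c\le K$, we define a number $b(K,\bar c)$ of relevant hub inventories. If $K$, the shuttle capacity, and the unloading time are fixed, dynamic programming solves CTSP in time $b(K,\bar c)^{|H|}$ times a polynomial.
- Our main result is that, under SETH, this base is optimal for all such $K$ and $\bar c$, every fixed shuttle capacity greater than $\bar c$, and every fixed unloading time. It is $K+1$ for unit sizes. For $\bar c=K$, it is the number of integer partitions of $K$ up to a factor of $K+1$.
- For unit sizes, a fixed shuttle capacity of at least two, a fixed unloading time, and arbitrary hub capacities, CTSP is polynomial for each fixed $|H|$. We show that it is W[1]-hard in $|H|$ and that, under the Exponential Time Hypothesis (ETH), the degree of the polynomial cannot be $o(|H|)$.
- Without any complexity assumption, we show that the worst-case gap of the Dantzig-Wolfe root bound of [13] on unit-size instances equals the shuttle capacity.

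Section 2 discusses earlier work, and Section 3 defines the problem and the base. Section 4 gives the algorithm, and Section 5 proves the matching lower bounds. Section 6 concludes. The Dantzig-Wolfe bound is treated in the appendix.

## 2 Literature review

We address (i) the complexity of tunnel scheduling, (ii) related inventory problems, and (iii) conditional lower bounds on running times.

(i) Boysen et al. [2] solve a basic tunnel problem in polynomial time. It has identical sizes and no unloading times, and it minimizes the number of shuttles. For CTSP, Sikora et al. [13] observe that either individual sizes or unloading times make feasibility hard to decide. Their Theorem 3 shows that minimizing occupation time is strongly $\mathcal{NP}$-hard without either feature, for hub capacity 1 and shuttle capacity 3. The proof starts from the batching problem of Nonner [12] and uses a number of hubs proportional to the number of shipments.

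(ii) Dynamic programming over inventory levels is classical in lot sizing, see Florian et al. [6]. Section 4 adapts this idea to indivisible shipments and to shuttles that overtake each other. Baller et al. [1] study the complexity of inventory routing on a point and on a half-line. Their hardness results do not determine exponential running times.

(iii) ETH and SETH go back to Impagliazzo and Paturi [10]. Lokshtanov et al. [11] use SETH to show that several dynamic programs on tree decompositions have optimal bases. We borrow two of their devices: encoding groups of Boolean variables in another base, and repeating a formula so often that a monotonically drifting state is constant throughout one copy. In scheduling, Heeger and Molter [8] combine such repetition with choices encoded as residues of start times, and Hermelin et al. [9] prove that interval scheduling on unrelated machines is W[1]-hard in the number of machines. Bringmann et al. [3] give tight bounds for bin packing and multi-machine scheduling. Bins correspond to shuttles, however, and these bounds rely on large item sizes.

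We are not aware of published tight bounds for CTSP in terms of the number of hubs.

## 3 Problem description

### 3.1 Problem characterization, example, and assumptions

Earlier departures influence later ones through the shipments they have left in the hubs. Shipments of equal size for the same hub can be delivered in order of their due dates. Thus, the inventory of a hub is described by the number of stored shipments of each size. Not every inventory that fits into the hub can occur, because room must remain for shipments that are due in the meantime.

*Example:* A hub of capacity 3 expects three shipments of size 1, due at times 1, 2, and 3, and one shipment of size 2, due at time 4. Let $(x_1,x_2)$ count the shipments of sizes 1 and 2 that are stored in advance. The six inventories $(0,0)$, $(1,0)$, $(2,0)$, $(3,0)$, $(0,1)$, and $(1,1)$ are all possible. If the large shipment is due first instead, then $(2,0)$ and $(3,0)$ leave no room for it.

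As in [13], all data are integers, and shuttles neither wait nor stop without unloading. Our lower bounds on running times rest on the following hypotheses about formulas with $n$ variables:

- *ETH:* There is a $\delta>0$ such that 3-SAT cannot be solved in time $O(2^{\delta n})$.
- *SETH:* For each $\delta>0$, there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)n})$.

### 3.2 Problem definition

An instance $\mathcal I$ of CTSP, of encoding length $|\mathcal I|$, has a set $H$ of hubs with distinct positions $p_h>0$ and capacities $C^H_h$. One shuttle of capacity $C^V$ may leave position 0 in each departure slot $i\in I\subseteq\mathbb N$. Each shipment $s\in S$ has a hub $h_s$, a due date $d_s$, and a size $c_s\ge1$.

A solution assigns every shipment to a slot. A shuttle stops exactly at the hubs of its shipments. If hub $h$ is the $k$-th stop of shuttle $i$, the delivery takes place at time $i+Tp_h+kP$, where $T$ is the travel time per unit of distance and $P$ is the unloading time. A shipment occupies storage from its delivery to its due date, both included.

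A solution is feasible if it meets all due dates, respects all shuttle and hub capacities, and uses at most $C^I$ shuttles. It suffices to check storage at due dates. A shuttle with $k$ stops, the last at hub $h$, has occupation time $Tp_h+kP$. CTSP asks for a feasible solution of minimum total occupation time.

We now define the base. A *profile* is a finite list of shipments for one hub, sorted by due date. A *stock* is a vector $x=(x_c)$, which we identify with the set containing the first $x_c$ shipments of each size $c$. It is *viable* for capacity $K$ if

$$\sum_{s\in x:\ d_s\ge d}c_s+\sum_{s\notin x:\ d_s=d}c_s\le K\qquad\text{for each due date } d \text{ of the profile.}\tag{1}$$

In words, a hub that starts with $x$ and receives everything else just in time does not overflow. A viable stock has total size at most $K$, and decreasing its entries preserves viability.

Let $b(K,\bar c)$ be the maximum number of viable stocks for capacity $K$ over all profiles with sizes at most $\bar c$. Let $\operatorname{part}(K)$ be the number of integer partitions of $K$.

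**Proposition 1.** *We have $b(K,1)=K+1$ and $\operatorname{part}(K)/K\le b(K,K)\le(K+1)\operatorname{part}(K)$.*

*Proof.* A viable stock is a partition of one of the numbers $0,\dots,K$, which gives both upper bounds. For $K$ unit-size shipments with a common due date, all $K+1$ stocks are viable.

For the remaining bound, choose $m$ such that at least $\operatorname{part}(K)/K$ partitions of $K$ have largest part $m$. Take $K$ shipments of each size $1,\dots,m$, with distinct due dates. Deleting one part $m$ from each of these partitions yields distinct stocks of total size $K-m$. They are viable, because the second sum in (1) is at most $m$. $\square$

Hardy and Ramanujan [7] show that $\ln\operatorname{part}(K)=\pi\sqrt{2K/3}+O(\log K)$. The same therefore holds for $\ln b(K,K)$.

## 4 A dynamic programming approach

Let $\kappa=\min\{|H|,C^V\}$, which bounds the number of stops of a shuttle. Let $\omega$ be the largest number of departure slots in a closed time interval of length $P(\kappa-1)$.

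**Theorem 1.** *An instance with hub capacities at most $K$ and sizes at most $\bar c$ can be solved in time*
$$b(K,\bar c)^{|H|+1}\cdot(|H|C^V+1)^{\omega}\cdot|\mathcal I|^{O(1)}.$$
*For fixed $K$, $C^V$, and $P$, this is $b(K,\bar c)^{|H|}\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Subtract $Tp_h$ from all times at hub $h$. The potential $k$-th stop of shuttle $i$, for $1\le k\le\kappa$, is then an *event* $(i,k)$ at time $i+kP$, regardless of the hub. Sort the events by time, breaking ties by $i$ and then by $k$. We may assume that shipments with the same hub and size are delivered in order of their due dates. Indeed, exchanging an inverted pair keeps both on time and changes no load, stop, or stored volume.

A shuttle is *open* if its first event has been processed and its last has not. At an event with time $\theta$, every open shuttle has $i\in[\theta-\kappa P,\theta-P]$, so at most $\omega$ shuttles are open. A state records:

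- for each hub, a stock that is viable for its capacity and for the profile of its shipments due at or after $\theta$;
- for each open shuttle, either its latest stop and the total size it has delivered, or that it makes no further stop;
- the number of shuttles used, which may not exceed $C^I$.

We start with empty stocks. At event $(i,k)$, shuttle $i$ may decline all further stops. If it has not done so, it stops at a hub beyond its latest stop and replaces the stock there by a larger viable one, subject to its capacity. This costs $P$ plus the additional travel time. Before each event, all shipments due earlier must belong to the stocks, and we remove them. After the last event, the same applies to all remaining shipments. Removal preserves viability.

Every complete sequence of transitions gives a feasible solution of the same cost, because viable stocks fit into their hubs. Conversely, consider a feasible solution and its stock $x$ at a hub after an event with time $\theta$. At any due date $d\ge\theta$, the hub holds all shipments counted in (1). Thus $x$ is viable, and the solution corresponds to a sequence of transitions. A shortest path therefore solves the instance.

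Each event has at most $b(K,\bar c)^{|H|}(|H|C^V+1)^\omega(|I|+1)$ states, with at most $|H|\,b(K,\bar c)+1$ transitions each. Viable stocks can be listed by adding one shipment at a time. The last statement follows from $\omega\le P(C^V-1)+1$. $\square$

For unit sizes, capacities can be capped at $|S|$. With fixed $C^V$ and $P$, the running time is then $|\mathcal I|^{|H|+O(1)}$ for arbitrary hub capacities.

## 5 Analysis of computational complexity

The next two theorems match these running times.

**Theorem 2.** *Fix integers $K\ge\bar c\ge1$, $C^V>\bar c$, and $P\ge0$, and let $0<\varepsilon\le1$. Unless SETH fails, CTSP with hub capacities at most $K$ and sizes at most $\bar c$ cannot be solved in time $(b(K,\bar c)-\varepsilon)^{|H|}\cdot|\mathcal I|^{O(1)}$.*

**Theorem 3.** *Fix $C^V\ge2$ and $P\ge0$. CTSP with unit sizes and arbitrary hub capacities is W[1]-hard with parameter $|H|$. Unless ETH fails, it cannot be solved in time $f(|H|)\cdot|\mathcal I|^{o(|H|)}$ for any computable function $f$.*

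Both theorems hold even if $C^I=\infty$, all numbers are encoded in unary, and the slots are equidistant, with $I=\{0,\dots,|I|-1\}$ if $P=0$. In particular, the choice $K=\bar c=1$, $C^V=3$, $P=0$ gives the class of instances in Theorem 3 of [13]. Under SETH, the optimal base for that class is exactly 2.

Both proofs pass through the following problem, in which we write $C=C^V$.

PATTERN SELECTION: We are given *groups*, each with some *stores*, and a sequence of *steps*.

- Each step has a group as its *owner* and a size in $\{1,\dots,C-1\}$. Every group owns a step.
- Each store has a capacity and a set of *tasks*. A task has a size in $\{1,\dots,C-1\}$ and a due step.
- The sequence is divided into *blocks* of consecutive steps, with at most $r$ different owners per block.
- Each block has between 1 and $L$ *options*, which are subsets of its steps of a common cardinality. These cardinalities, one per block, sum to the number of tasks.

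Choose one option per block, whose steps become *active*, and place the tasks bijectively on the active steps. Each task needs a step of its own group and size that is not later than its due step. For each store and step $t$, the tasks placed up to $t$ and due at or after $t$ must fit into the store. Is this possible?

### 5.1 From pattern selection to the tunnel

**Lemma 1.** *Fix $C\ge2$, $P\ge0$, $L$, and $r$. Given an instance of PATTERN SELECTION with $G$ groups, we can construct in polynomial time a CTSP instance and a number $B$ such that a feasible solution of value less than $B$ exists if and only if the answer is yes. The hubs are the stores, with their tasks as shipments, and $CG+(C+1)LC^r$ further hubs of capacity 1 with unit-size shipments.*

The difficulty is that free space in a shuttle can be used for any hub. We use the objective to keep the groups apart. Within a group, a *clock* of $C$ small hubs makes the departure slots reveal the total size of the tasks sent so far, modulo $C$. *Selectors* then enforce an option by occupying some of these slots.

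*Proof.* Let $M=LC^r$, $T=1$, and $C^I=\infty$.

*Slots.* We number the slots $0,1,\dots$ and let slot $\tau$ depart at time $\tau\Delta$, where $\Delta=P(C-1)+1$. A shipment for hub $h$ is *due in slot* $\tau$ if its due date is $\tau\Delta+p_h+PC$. A used shuttle makes between 1 and $C$ stops, so a delivery to $h$ takes place by this date exactly if its slot number is at most $\tau$. Feasibility can therefore be checked in slot numbers alone.

A *lane* is a hub of capacity 1 whose shipments have size 1 and distinct due slots. Its constraints say precisely that each shipment is sent after the due slot of its predecessor, if any, and no later than its own. We call these slots the *window* of the shipment.

The slots are divided into *rounds*. Each block receives two opening rounds, followed by $4C+2$ rounds for each of its steps. Every round starts with $M+1$ slots, the first of which is its *gate*. An opening round has no other slots. A round of a step has $C$ further slots. These $C$ slots and the gate are *ports* of the step's owner. The $4C$ rounds between the first and the last round of a step form four *sweeps* of $C$ consecutive rounds.

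*Groups.* A task is due in the last slot of its due step. Let $u_1<\dots<u_N$ be the ports of a group, and put $u_n=-1$ for $n\le0$. The slots in $(u_{n-1},u_n]$ form *cell* $n$ of this group. A gate in a sweep directly follows a port, so it is a cell of its own. Since each round of a step has $C+1$ ports, the numbers of the $C$ gates of a sweep cover all residues modulo $C$.

Choose $N'\in\{N-C+1,\dots,N\}$ such that $N'$ plus the total size of the group's tasks is divisible by $C$. The group receives $C$ lanes and *clock shipments* $n=1,\dots,N'$. Shipment $n$ goes to lane $n \bmod C$ and is due in slot $u_n$. Its window consists of cells $n-C+1,\dots,n$.

*Selectors.* A *variant* of a block consists of an option and one residue modulo $C$ for each owner in the block. We list all variants of each block as $1,\dots,M$, with repetitions if necessary.

Consider a step of size $c$ in the option of a variant. Let $v$ be the owner's residue minus the total size of that owner's earlier steps in the option. The variant *closes* the following gates of this step:

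- in sweeps 1 and 2, those whose number is not congruent to $v$;
- in sweeps 3 and 4, those whose number is not congruent to $v-c$.

It closes no gates in other steps or in opening rounds. For each $o=1,\dots,M$, there is a selector with $C+1$ lanes:

- Each of $C-1$ *pace lanes* has a shipment due in the last slot of every round.
- The *switch lane* has a shipment due in the last slot of every block.
- For each block, with rounds $1,\dots,\rho$, the *relay lane* has shipments $t=2,\dots,\rho$. The due slot $\theta_t$ of relay shipment $t$ is the gate of round $t$ if variant $o$ closes it, and the second slot of round $t$ otherwise.

*Positions.* We regard the groups and selectors as *colors* $z=1,\dots,G+M$. The shipments of color $z$ have total size $CR_z$ for an integer $R_z$. For a selector, $R_z$ is the total number of rounds. With $\Lambda=|I|(|H|+PC)+1$, we place the hubs of color $z$ at $z\Lambda+1,z\Lambda+2,\dots$ and set
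$$B=\Lambda\Big(1+\sum_z zR_z\Big).$$
All numbers introduced are polynomially bounded. We call a feasible solution *perfect* if each used shuttle is full and carries only one color.

*Claim 1. A feasible solution has value less than $B$ if and only if it is perfect.*

A shuttle whose highest color is $z$ has occupation time between $z\Lambda$ and $z\Lambda+|H|+PC$. Let $a_z$ be the number of shuttles carrying some color $z'\ge z$. The objective value is then at least $\Lambda\sum_z a_z$ and less than $\Lambda(1+\sum_z a_z)$. By the shuttle capacity, $a_z\ge\sum_{z'\ge z}R_{z'}$, and the right-hand sides sum to $\sum_z zR_z$.

Hence the value is less than $B$ exactly if equality holds for all $z$. Equality for $z$ means that the shuttles counted by $a_z$ are completely filled with colors $z'\ge z$. This holds for all $z$ exactly if the solution is perfect.

*Claim 2. In a perfect solution, each block has a selector $o$ that occupies all gates closed by variant $o$.*

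A selector has as many shuttles as there are rounds. Its pace lanes force exactly one into each round, which leaves room for exactly one other shipment. In each block, the shuttle of some round $f$ takes the switch shipment, and the other $\rho-1$ shuttles take relay shipments. The windows of a lane are ordered. By induction over the blocks, these are therefore the block's own relay shipments $2,\dots,\rho$, in this order.

If $f>2$, the shuttle of round 2 carries relay shipment 3, so it leaves after $\theta_2$. Round 2 has only $M-1$ such slots. Hence some selector has $f\le2$. In every round $t\ge3$, its shuttle carries relay shipment $t$ and leaves no later than $\theta_t$. If its variant closes the gate of round $t$, the shuttle must use that gate.

*Claim 3. A perfect solution yields a solution of PATTERN SELECTION.*

In each block, fix a variant given by Claim 2 and choose its option. No group can use a gate closed by this variant.

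Call a shuttle of a group *pure* if it carries no task. A pure shuttle in cell $n$ carries clock shipments $n,\dots,n+C-1$, since no others may be sent in this cell. Exactly the clock shipments $1,\dots,n-1$ are sent before it. Now take pure shuttles in cells $n<n'$, and let $\sigma$ be the total size of the group's tasks sent between them. The group's shuttles from the first of the two up to, but excluding, the second are full and carry a total size of $n'-n+\sigma$. Thus
$$n'\equiv n-\sigma\pmod C.\tag{2}$$

Consider a run of consecutive sweeps of one step in which the owner sends no task. By (2), the owner's shuttles in the run use cells of a single residue class. Any $C$ consecutive cells of the run form the window of a clock shipment. This shipment exists because the step's last round contains $C+1$ further ports. Hence *every* cell of that class in the run contains a shuttle of the owner. In particular, no gate of that class in the run is closed.

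In an active step of size $c$, we have $v\not\equiv v-c$. Sweeps 2 and 3 together therefore contain a closed gate of every class, so the owner sends a task during these sweeps. There are as many active steps as tasks. Thus each active step receives exactly one task, in sweep 2 or 3, and no task is sent elsewhere.

It follows that sweep 1 contains a pure shuttle of class $v$ and that sweep 4 contains one of class $v-c$. By (2), the size of the task is congruent to $c$. Both numbers lie in $\{1,\dots,C-1\}$, so they are equal. The due steps and store capacities are respected because the CTSP solution is feasible.

*Claim 4. A solution of PATTERN SELECTION yields a perfect solution.*

In each block, take the variant $o$ with the chosen option in which each owner's residue is 1 minus the total size of its active steps in earlier blocks. Selector $o$ sends its switch shipment in the second slot of round 1, and relay shipment $t$ in slot $\theta_t$. The other selectors use slots $3,\dots,M+1$ of each round, one slot each. They send relay shipment $t+1$ in round $t<\rho$ and the switch shipment in round $\rho$. Pace shipments fill all these shuttles. All windows are met, and the only ports used are closed gates.

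For each group, start with $n=1$ and, while $n\le N'$, send a shuttle in slot $u_n$ as follows.

- Suppose that $u_n$ is among the last $C$ ports of sweep 2 of an active step whose task, of size $c$, is still unsent. Load this task and clock shipments $n,\dots,n+C-c-1$, and increase $n$ by $C-c$.
- Otherwise, load clock shipments $n,\dots,n+C-1$, and increase $n$ by $C$.

No increase exceeds $C$, so every task is sent in its step. Throughout, $n$ is congruent to 1 minus the total size of the group's tasks sent so far. In an active step, we thus have $n\equiv v$ up to the departure of the task and $n\equiv v-c$ afterwards. This departure follows all gates of sweep 2 and precedes those of sweep 3, so no closed gate is used.

After the last task, we have $n\le N'$ and $n\equiv N'+1$. The procedure therefore ends exactly at $n=N'+1$. All shuttles are full, all clock shipments meet their windows, and the stores inherit feasibility from the given placement.

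Claims 1, 3, and 4 prove the lemma. $\square$

### 5.2 The optimal base

To attain the exact base, almost every hub must retain an almost arbitrary viable stock. We therefore let many stores share one clock. An active step does not say which of these stores is served, so inventory may move between them. By nesting their delivery periods, we allow such movement in one direction only.

*Proof of Theorem 2.* Let $b=b(K,\bar c)\ge2$. Fix a profile $\Pi$ with sizes at most $\bar c$ and $b$ viable stocks for capacity $K$. Let $m_c$ be its number of shipments of size $c$.

For an integer $g$, a *state* is a tuple $x=(x^1,\dots,x^g)$ of viable stocks. It contains between 0 and $Kg$ shipments in total. Hence, for large $g$, there is a set $X$ of $2^\beta$ states with equally many shipments, where
$$\beta=\Big\lfloor\log_2\frac{b^g}{Kg+1}\Big\rfloor .$$
Since $\beta/(g+C)\to\log_2b$ as $g\to\infty$, we can fix $g$ and $\delta>0$ with $\beta\ge1$ and
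$$(b-\varepsilon)^{g+C}\le2^{(1-\delta)\beta}.\tag{3}$$

*Construction.* Take a $k$-SAT formula without empty clauses in which all $n$ variables occur. Divide the variables into $G=\lceil n/\beta\rceil$ groups of at most $\beta$ variables. We identify $X$ with $\{0,1\}^\beta$, so that a state specifies truth values for a group. Surplus bits are ignored. Each group receives stores $1,\dots,g$ of capacity $K$.

Write down $GKg^2+1$ consecutive copies of the list of clauses, and create one block for each entry. The block consists of one *visit* for each group that meets the clause. A visit is a sequence of steps owned by that group, in three parts:

1. *Reading.* There is one stage for each store, in the order $g,\dots,1$. A stage has one step for each shipment of $\Pi$, with the same size and in the same order.
2. *Separation.* There are $Kg$ steps of size 1.
3. *Writing.* There is again one stage for each store, now in the order $1,\dots,g$.

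Each group has at least two visits. Its first visit omits the reading part, and its last visit has only the reading part.

For any two consecutive visits of a group, store $i$ receives the following tasks:

- There are $K$ *barrier tasks* of size 1. They are due at the step directly before writing stage $i$ of the earlier visit.
- There is a copy of $\Pi$, which is due in reading stage $i$ of the later visit. Shipments with a common due date in $\Pi$ are due at the last of their steps in this stage.

An option chooses a state $x\in X$ for each visited group such that the clause is satisfied. It activates all separation steps, the steps of the shipments in $x^i$ in writing stage $i$, and the steps of the shipments outside $x^i$ in reading stage $i$.

All states in $X$ contain equally many shipments. Thus the options of a block have a common cardinality, and these cardinalities sum to the number of tasks. We have an instance of PATTERN SELECTION with $r=k$ and $L=2^{\beta k}$.

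*A satisfying assignment gives a solution.* Let each group use one state encoding this assignment in all its visits. Place the barrier tasks on the separation steps. Place each task of a copy of $\Pi$ on its own writing step if it belongs to $x^i$, and on its own reading step otherwise.

A store is empty when separation begins. It then holds only its $K$ barrier tasks until they are due. Afterwards it holds tasks of a single copy of $\Pi$, and its contents at their due steps are the left-hand sides of (1). Since $x^i$ is viable, the capacity is respected.

*A solution gives a satisfying assignment.* Let $x$ and $y$ be the states chosen in two consecutive visits of a group. The barrier tasks fill store $j$ at their due step. Hence no task of the subsequent copy of $\Pi$ is placed before writing stage $j$ of the earlier visit.

By the order of the stages, the copies for stores $i,\dots,g$ are thus placed between the start of writing stage $i$ and the end of the next reading stage $i$. In this interval, the group owns only the writing and reading stages $i,\dots,g$. Counting their active steps of size $c$ gives
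$$\sum_{j\ge i}x^j_c+\sum_{j\ge i}(m_c-y^j_c)\ge(g-i+1)\,m_c ,$$
that is,
$$\sum_{j\ge i}y^j_c\le\sum_{j\ge i}x^j_c\qquad\text{for all } i \text{ and } c.$$

These partial sums determine the state. Their total over all $i$ and $c$ is an integer between 0 and $Kg^2$, and it decreases whenever the state changes. Consequently, all groups together change their states at most $GKg^2$ times. In some copy of the list of clauses, no state changes. The states in this copy define one truth assignment that satisfies every clause.

*Running time.* For fixed $k$, Lemma 1 gives a CTSP instance of polynomial size with hub capacities at most $K$, sizes at most $\bar c$, and
$$|H|=G(g+C)+(C+1)LC^r=\frac{g+C}{\beta}\,n+O(1).$$
By (3), an algorithm with base $b-\varepsilon$ would solve $k$-SAT in time $2^{(1-\delta)n}$ times a polynomial. Since $\delta$ does not depend on $k$, this contradicts SETH. $\square$

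### 5.3 Arbitrary hub capacities

We reduce from CLIQUE, which asks whether a graph has $k$ pairwise adjacent vertices. This problem is W[1]-hard with parameter $k$ [5]. Unless ETH fails, it cannot be solved in time $f(k)n^{o(k)}$ on $n$-vertex graphs for any computable $f$ [4].

*Proof of Theorem 3.* Let the vertices be $1,\dots,q-1$, and let $k\ge2$. We use groups $V_1,\dots,V_k$, $W_1,\dots,W_k$, $A$, $A'$, $D$, and $D'$. Each has one store of capacity $q$, and all sizes are 1.

We build the steps from left to right. To *settle* a group means to give it $q$ tasks due at the latest step created so far. No group will own a step after its last settlement. Since $q$ tasks fill a store, a selection of options extends to a solution exactly if each group has $q$ active steps up to its first settlement and between any two consecutive ones. A *choice* among some groups is a block with one step for each of them, whose options are the single steps.

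For each $j$, we first create a choice among $\{V_j\}$, a choice among $\{W_j\}$, and $q-2$ choices among $\{V_j,W_j\}$. The resulting number $x_j$ of active steps of $V_j$ can be any vertex.

Next, we create a *test* for all $j<j'$ and all vertices $u,u'$ that are equal or non-adjacent. It starts with a block that has $q$ steps for each of $V_j,A,D$ and $V_{j'},A',D'$. Put
$$e^+(u)=(0,\,u+1,\,q-u-1),\qquad e^-(u)=(q-u+1,\,0,\,u-1),\qquad e^0=(0,0,q).$$
The block has the four options $(e^\pm(u),e^0)$ and $(e^0,e^\pm(u'))$. The first triple gives the numbers of active steps of $V_j,A,D$, and the second gives those of $V_{j'},A',D'$.

We then append $q$ choices among $\{V_j,A,D\}$, settle $V_j$ and $D$, append $q$ choices among $\{V_j,A\}$, and settle $A$. The test ends with the same sequence for $V_{j'},A',D'$.

Suppose that $V_j$ enters the test with $x_j$ active steps since its latest settlement, or since the start. Until its next settlement, $V_j$, $A$, and $D$ receive $2q$ active steps, which must be divided as $(q-x_j,\,x_j,\,q)$. This is possible exactly if the chosen triple is componentwise at most this vector. Thus $e^+(u)$ requires $x_j>u$, $e^-(u)$ requires $x_j<u$, and $e^0$ requires nothing.

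Of the next $q$ active steps, $A$ needs $q-x_j$, which again leaves $x_j$ for $V_j$. The same holds for $V_{j'}$. The test therefore preserves both values, and it can be passed exactly if $(x_j,x_{j'})\ne(u,u')$.

Finally, for each $j$, we append $q$ choices among $\{V_j,W_j\}$ and settle both groups. They need $q-x_j$ and $x_j$ active steps, respectively, which is always possible.

The numbers of tasks and of active steps both equal $2qk$ plus $6q$ per test. We thus have an instance of PATTERN SELECTION with $L=4$ and $r=6$, which has a solution exactly if there is a clique $x_1,\dots,x_k$. Lemma 1 turns it into a CTSP instance of polynomial size with $(C+1)(2k+4+4C^6)=O(k)$ hubs. $\square$

## 6 Conclusions

Under SETH, each additional hub multiplies the worst-case effort of solving CTSP by exactly $b(K,\bar c)$. This holds whenever the bound on hub capacities, the shuttle capacity, and the unloading time are fixed and the size bound $\bar c$ is below the shuttle capacity. It applies to every exact method, including solvers for mixed integer programs.

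In this setting, two model extensions of [13] have very different effects. (i) A fixed unloading time leaves the base unchanged. (ii) Individual shipment sizes raise it substantially. For instance, Proposition 1 gives $b(100,1)=101$ and $b(100,100)>10^6$.

These results are asymptotic. Our reductions use long horizons and a large constant number of auxiliary hubs, so they do not predict running times on small test instances. Future research could determine the base when a single shipment may fill a shuttle, and whether the dependence on $\omega$ in Theorem 1 can be improved.

## References

[1] A. C. Baller, M. van Ee, M. Hoogeboom, and L. Stougie. Complexity of inventory routing problems when routing is easy. *Networks*, 75(2):113–123, 2020.

[2] N. Boysen, D. Briskorn, J. Rupp, and S. Schwerdfeger. Jam in the tunnel: On urban freight tunnels, their operational scheduling, and unused transport capacity. *Service Science*, 16(3):184–201, 2024.

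[3] K. Bringmann, A. Dürr, and K. Węgrzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. *arXiv preprint arXiv:2603.12999*, 2026.

[4] J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences*, 72(8):1346–1367, 2006.

[5] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[6] M. Florian, J. K. Lenstra, and A. H. G. Rinnooy Kan. Deterministic production planning: Algorithms and complexity. *Management Science*, 26(7):669–679, 1980.

[7] G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society (2)*, 17:75–115, 1918.

[8] K. Heeger and H. Molter. Minimizing the number of tardy jobs with uniform processing times on parallel machines. *arXiv preprint arXiv:2404.14208*, 2024.

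[9] D. Hermelin, Y. Itzhaki, H. Molter, and D. Shabtay. Hardness of interval scheduling on unrelated machines. *arXiv preprint arXiv:2206.12825*, 2022.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

[11] D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14(2):13, 2018.

[12] T. Nonner. Capacitated max-batching with interval graph compatibilities. *Theoretical Computer Science*, 613:79–93, 2016.

[13] C. G. S. Sikora, N. Boysen, and D. Briskorn. Last-mile logistics via cargo tunnel: Exact optimization approaches for the cargo tunnel scheduling problem. *OR Spectrum*, 47(3):743–780, 2025.

## A The Dantzig-Wolfe bound

In the decomposition of Sikora et al. [13, (40)–(46)], a column is a slot together with a load that fits into the shuttle and arrives on time. The linear relaxation gives nonnegative weights to the columns. Each shipment receives total weight 1, each slot at most 1, and all columns together at most $C^I$. At each due date, the weighted storage use may not exceed the hub capacity. Let $\mathrm{DW}$ be the minimum weighted occupation time, and let $\mathrm{OPT}$ be the optimal value of CTSP.

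**Theorem 4.** *Every feasible unit-size instance satisfies $\mathrm{OPT}\le C^V\cdot\mathrm{DW}$. For every $C^V\ge2$ and $P\ge0$, the factor $C^V$ is best possible, even if $|H|=2$.*

*Proof.* Let $C=C^V$ and $w_s=Tp_{h_s}+P$. The occupation time of a shuttle lies between the maximum and the sum of $w_s$ over its at most $C$ shipments. Hence $\mathrm{OPT}\le\sum_s w_s\le C\cdot\mathrm{DW}$.

For tightness, take $T=1$, $C^I=\infty$, and $I=\{1,\dots,2C\}$. Hub 1 has position 1 and capacity $2C-1$. For $j=1,\dots,C$, it expects a batch of $2C-1$ shipments due at $2j+1+P$. Hub 2 has position $p>1$ and capacity $C$. It expects $C$ shipments due at $2C+p+2P$.

Each batch fills hub 1 at its due date, so batch $j$ must use slots $2j-1$ and $2j$. This leaves room for exactly one further shipment in each pair of slots. The instance is feasible, and every feasible solution sends $C$ shuttles to hub 2. Thus $\mathrm{OPT}\ge Cp$.

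For the relaxation, arrange each batch in a cycle. In each of the slots $2j-1$ and $2j$, give weight $1/(2C)$ to each of the $2C-1$ loads of $C$ cyclically consecutive shipments of batch $j$. Give the same weight to the load consisting of all shipments for hub 2. Every slot and every shipment then has total weight 1. No batch arrives before the previous one has left, so the storage constraints hold. Therefore
$$\mathrm{DW}\le p+P+(2C-1)(1+P),$$
and $\mathrm{OPT}/\mathrm{DW}\to C$ as $p\to\infty$. $\square$
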